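# The Exact Multiplicity Exponent of Multilayer Multiverse Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a multiverse layer, every neuron has $k$ orthogonal copies, and the network averages over all choices of copies. Littwin and Wolf showed that splitting the output layer in this way reduces their Rademacher bound by $\sqrt k$, and stated a reduction of $k^{p/2}$ when the top $p$ layers are split. We determine the true reduction. For wide networks of fixed depth and polynomially many samples $m\ge k^2$, it is $k^{\max(1,p-2)/2+o(1)}$. The stated exponent is therefore incorrect for every $p\ge2$, although the decay is still geometric in $p$. Our upper bound replaces their factor $2^{p-1}$ by at most $kp^{3/2}$, up to logarithms. The upper and lower bounds extend to any choice of multiplicities, and are governed by the largest product of multiplicities of two adjacent hidden layers.**

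## I. Introduction

Multiverse networks [7] train several orthogonal classifiers over one representation in order to improve transfer learning. Littwin and Wolf [6] extended the construction to hidden layers and studied its Rademacher complexity. Their most general result, Theorem 3 of [6], credits each split layer with a factor of $1/\sqrt k$.

For the output layer, this factor comes from averaging $k$ orthogonal vectors. In a hidden layer, the copies pass through a relu before they are averaged, and the same reasoning does not apply. Later bounds for general networks [1], [4], [8], [10], [11] have a much better dependence on depth than [6]. However, as explained in Sec. II, applying them to multiverse networks does not yield a decay with the number of split hidden layers.

This paper determines the dependence on the multiplicities. Let $S$ be the product of the layers' Frobenius norm bounds, divided by the square root of the number of paths. Let $K$ be the largest product of multiplicities of two adjacent layers, with the output layer counted as unsplit. We show that the worst-case complexity of sufficiently wide networks on $m$ samples is

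$$S\min\{1,\sqrt{K/m}\}.\tag{1}$$

At fixed depth, this holds up to a factor $O(\log^2 m)$ from above and $K^{o(1)}$ from below. In effect, every split layer contributes its square-root factor, except for one adjacent pair.

The upper bound compresses each path separately, while controlling the errors only on average over the paths. It builds on layerwise covering by Maurey's sampling method [1] and on the multiscale estimates of a neuron due to Daniely and Granot [3]. The closest earlier argument is Shamir's [11], which samples hidden neurons according to the next weight matrix. It obtains products of adjacent stable ranks for conventional networks, at the rate $m^{-1/4}$.

The lower bound stores labels in Reed–Muller codewords and lets the copies of a neuron run the classical decoder along different lines [12]. Smooth decoding was connected to Gaussian width in [2], and lower bounds beyond the Lipschitz constant for one hidden layer appear in [9].

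## II. Recapitulating multilayer multiverse networks

Fix a depth $L\ge2$, widths $d_0,\dots,d_{L-1}$ and $d_L=1$, multiplicities $k_l\ge1$, and norm bounds $c_l>0$. Neuron $n$ of layer $l$ has $k_l$ pairwise orthogonal weight vectors $w_{ln}^t\in\mathbb R^{d_{l-1}}$, each of norm at most $c_l$. Let $W_l^t$ be the matrix with rows $w_{ln}^t$, and let $\sigma$ be the relu. A path $u=(u_1,\dots,u_L)$ selects a copy of each layer and computes

$$\mathcal N(x,u)=W_L^{u_L}\sigma\big(\cdots\sigma(W_1^{u_1}x)\big).$$

As in [6], the output is the uniform average $E_u\mathcal N(x,u)$. The class of these functions is denoted by $\mathcal M$.

For independent uniform signs $\rho_i$, let

$$\hat{\mathcal R}(F)=E_\rho\sup_{f\in F}\frac1m\sum_{i=1}^m\rho_if(x_i),\qquad \mathcal R(F)=E_x\hat{\mathcal R}(F),$$

where the $x_i$ are i.i.d. Throughout, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change between occurrences. Table I defines the remaining symbols.

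| Symbol | Meaning |
|---|---|
| $\Pi$ | $\prod_{l=1}^L\sqrt{d_l}\,c_l$ |
| $S$ | $\Pi/\sqrt{k_1\cdots k_L}$ |
| $r_l$ | $k_l$ for $l<L$, and $r_L=1$ |
| $K$ | $\max_{1\le l<L}r_lr_{l+1}$ |
| $k_{\max}$ | $\max_lk_l$ |
| $\mathcal N_b^1$ | Conventional depth-$b$ networks with one linear output, and the same widths and norm bounds |

TABLE I. Notation.

Suppose that the top $p$ layers have multiplicity $k$ and the others have multiplicity 1. Theorem 3 of [6] states that

$$\mathcal R(\mathcal M)\le\frac{2^{p-1}}{k^{p/2}}\Big(\prod_{l=L-p+1}^L\sqrt{d_{l-1}}\,c_l\Big)\mathcal R(\mathcal N^1_{L-p}).\tag{2}$$

Theorem 1 of [6] is the case $p=1$, and Theorem 2 concerns a single split layer in any position. For $p\ge2$, Eq. (21) of [6] moves the sum over copies through the relu, which the contraction lemma does not permit. Corollary 2 below shows that (2) itself can fail.

General bounds can be applied to $\mathcal M$ in two natural ways. The first is to average the output weights and then treat each path separately. For inputs in the unit ball, [4] gives

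$$\mathcal R(\mathcal M)\le C\sqrt L\,\Pi/\sqrt{k_Lm},\tag{3}$$

and [10] refines the depth factor. The hidden multiplicities do not appear. Spectral bounds do not help on a single path, since one copy may have operator norm $\sqrt{d_l}\,c_l$.

The second way is to unfold all paths into one conventional network. Its operator norm bounds multiply to $S$, but the ratio of the Frobenius bound to the operator bound in layer $l$ is $\sqrt{k_1\cdots k_l}$. The bounds of [1], [8] are at least linear in this ratio, which cancels the gain from the hidden layers. For $p\ge3$, the bound of [11] becomes $\Pi k^{-3/4}m^{-1/4}$ up to logarithms, again with no decay in $p$.

## III. Relaxed multiverse networks

It is convenient to replace orthogonality by a norm. A *relaxed network* has the same form as above, with arbitrary copies. Let $\alpha_{ln}$ be the operator norm of the matrix $[w_{ln}^1,\dots,w_{ln}^{k_l}]$. The *cost* of layer $l$ is

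$$M_l=\Big(\frac1{k_l}\sum_n\alpha_{ln}^2\Big)^{1/2}.$$

If all copies coincide, the cost is the Frobenius norm of the weight matrix. For a network in $\mathcal M$, orthogonality gives $\alpha_{ln}\le c_l$, and so $M_l\le c_l\sqrt{d_l/k_l}$.

*Lemma 1:* For every $t$ and every matrix $V$,

$$\|W_l^t\|_F\le\sqrt{k_l}\,M_l,\qquad E_t\|W_l^tV\|_F^2\le M_l^2\|V\|_F^2.$$

*Proof:* Sum the inequalities $\|w_{ln}^t\|^2\le\alpha_{ln}^2$ and $\sum_t\|V^\top w_{ln}^t\|^2\le\alpha_{ln}^2\|V\|_F^2$ over $n$. ∎

Conversely, a relaxed network can be made orthogonal by using directions on which the representation vanishes. This idea appears in [7] and in Sec. V of [6].

*Lemma 2:* Consider a relaxed network with widths $d_l'$ and costs at most $M_l>0$. Suppose that $d_l\ge2L(d_l'+k_{\max})$ for $0\le l<L$. Then some network in $\mathcal M$ computes $S/(2\prod_lM_l)$ times its output on every path, with the inputs padded by zeros.

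*Proof:* For a hidden layer, put $\bar d_l=d_l-d_l'-k_{\max}\ge(1-\frac1{2L})d_l$. Put $\bar d_L=1$. Replace hidden neuron $n$ of layer $l$ by

$$j_n=\max\{1,\lceil\bar d_l\alpha_{ln}^2/(k_lM_l^2)\rceil\}$$

clones, dividing their incoming and outgoing weights by $\sqrt{j_n}$. By homogeneity, every path computes the same function as before. The weight vectors of the next layer undergo a linear isometry, so their operator norms are unchanged.

Each neuron of layer $l$ now has operator norm at most $\bar c_l=M_l\sqrt{k_l/\bar d_l}$. A hidden layer has at most $\bar d_l+d_l'$ clones. Filling it up to width $d_l$ with zero neurons leaves at least $k_{\max}$ identically zero coordinates. The same is true of the padded input.

Let $\Omega$ be the matrix whose columns are the copies of a clone, or of the output neuron. Place the matrix $(\bar c_l^2\,\mathrm{Id}-\Omega^\top\Omega)^{1/2}$ on $k_l$ of the zero coordinates of the preceding layer. The outputs are unchanged, and the copies become orthogonal with norm $\bar c_l$.

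Finally, multiply layer $l$ by $c_l/\bar c_l$. The output is multiplied by at least

$$\Big(1-\frac1{2L}\Big)^{L/2}\frac S{\prod_lM_l}\ge\frac S{2\prod_lM_l}.$$

Shrinking the output layer gives equality. ∎

## IV. Rademacher complexity of multilayer multiverse networks

Fix the sample and identify each function with its vector of values in $\mathbb R^m$. The Gaussian width of $T\subset\mathbb R^m$ is $E\sup_{\tau\in T}\langle g,\tau\rangle$, where $g$ is standard Gaussian. We use Sudakov's inequality [5, Theorem 3.18]: a set of Gaussian width at most 1 has, for every $\delta>0$, a Euclidean $\delta$-net of size at most $e^{C/\delta^2}$.

Call $T$ *small* if it is the image under $\sigma$ of a nonempty set of Gaussian width at most 1. Since $\sigma$ is 1-Lipschitz, small sets have nets of the same size.

A *dictionary* is a matrix $D$ with $m$ columns and $\|D\|_F\le1$. Its ellipsoid $\mathcal E(D)=\{D^\top a:\|a\|\le1\}$ has Gaussian width $E\|Dg\|\le1$. Hence $\sigma(\mathcal E(D))$ is small.

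The next lemma approximates a layer by a product $AD$. Only $D$ has to come from a finite family.

*Lemma 3:* Let $T$ be small, $\delta>0$, and $J\ge0$ an integer. There is a family $\mathcal D$ of dictionaries, with $\log|\mathcal D|\le C(J+1)4^J/\delta^2$, that has the following property. Let $H$ have rows $a_n\tau_n$, where $a_n\ge0$ and $\tau_n\in T$, and put $\lambda=\|a\|_2$. For every matrix $W$ there are $D\in\mathcal D$ and a matrix $A$ such that

$$\|A\|_F\le\|W\|_F\,(2\|H\|_F+5\lambda\delta),\tag{4}$$

$$\|WH-AD\|_F\le2^{-J}\sqrt{J+1}\,\|W\|_F\,(\|H\|_F+3\lambda\delta).\tag{5}$$

*Proof:* For $0\le s\le J$, let $\pi_s$ map $T$ to nearest points in a $2^{-s}\delta$-net, and let $\pi_{-1}=0$. Let $U_s$ consist of the vectors $\pi_s\tau-\pi_{s-1}\tau$, scaled to unit length when nonzero. Then $\log|U_s|\le C4^s/\delta^2$.

Put $n_s=4^{J-s}$ and $\omega_s=2^{-(s+1)/2}$. The members of $\mathcal D$ are the vertical stacks of blocks $\omega_sD_s$, where $D_s$ has $n_s$ rows taken from $U_s/\sqrt{n_s}$. They are dictionaries because $\sum_s\omega_s^2\le1$. Moreover, $\log|\mathcal D|\le\sum_sn_s\log|U_s|$, which gives the stated size.

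Write $h=\|H\|_F$ and $y=\lambda\delta$. Let $\Delta_s$ have rows $\Delta_{sn}=a_n(\pi_s\tau_n-\pi_{s-1}\tau_n)$. Then

$$\|\Delta_0\|_F\le h+y,\qquad\|\Delta_s\|_F\le3\cdot2^{-s}y\quad(s\ge1),\qquad\Big\|H-\sum_s\Delta_s\Big\|_F\le2^{-J}y.$$

Let $v_n$ be the columns of $W$, and put

$$\Gamma_s=\sum_n\|v_n\|\|\Delta_{sn}\|\le\|W\|_F\|\Delta_s\|_F.$$

For each $s$, draw $n_s$ indices with probabilities $\|v_n\|\|\Delta_{sn}\|/\Gamma_s$, all draws being independent. A drawn index $n$ contributes the column $\Gamma_sv_n/(\sqrt{n_s}\|v_n\|)$ to a matrix $A_s$, and the row $\Delta_{sn}/(\sqrt{n_s}\|\Delta_{sn}\|)$ to $D_s$. If $\Gamma_s=0$, take $A_s=0$ and any admissible $D_s$. Let $A=[A_0/\omega_0,\dots,A_J/\omega_J]$, so that $AD=\sum_sA_sD_s$.

Since $\|A_s\|_F=\Gamma_s$, every outcome satisfies

$$\|A\|_F^2\le\|W\|_F^2\big(2(h+y)^2+18y^2\big),$$

which implies (4).

The matrix $A_sD_s$ is an average of $n_s$ independent matrices, each with mean $W\Delta_s$ and Frobenius norm $\Gamma_s$. Adding the squared bias and the variances,

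$$E\|WH-AD\|_F^2\le4^{-J}y^2\|W\|_F^2+\sum_s\frac{\Gamma_s^2}{n_s}\le4^{-J}\|W\|_F^2\big((h+y)^2+(9J+1)y^2\big).$$

The last bracket is at most $(J+1)(h+3y)^2$, so some outcome satisfies (5). ∎

We now apply this lemma along every path. Let $Z_l$ and $H_l=\sigma(Z_l)$ be the $d_l\times m$ matrices of preactivations and activations. They depend on $u_1,\dots,u_l$. For a matrix or scalar $V$ that depends on the path, write $\|V\|_u=(E_u\|V\|_F^2)^{1/2}$.

*Lemma 4:* Fix $1\le b<L$ and a small set $T$, and let $p=L-b$. Let $F$ be a class of relaxed networks, each of which satisfies:

- $M_l\le1$ for $l>b$, and $\|H_b\|_u\le1$;
- for each $(u_1,\dots,u_b)$, the rows of $H_b$ have the form $a_n\tau_n$, with $a_n\ge0$, $\tau_n\in T$ and $\|a\|_2\le\sqrt{r_b}$.

Then

$$m\hat{\mathcal R}(F)\le\min\{\sqrt m,\ Cp^{3/2}\sqrt K\log^2(2m)\}.$$

*Proof:* Replace the output copies by their mean. This preserves the averaged output, and the mean has norm at most 1 by Lemma 1 and Jensen's inequality. For $b\le l<L$ we now have

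$$\|W_{l+1}^t\|_F\le\sqrt{r_{l+1}},\qquad\|W_{l+1}^{u_{l+1}}V\|_u\le\|V\|_u,\tag{6}$$

whenever $V$ depends only on $u_1,\dots,u_l$. Consequently $\|H_l\|_u\le1$ for $b\le l<L$, and $\|Z_L\|_u\le1$. Cauchy–Schwarz gives the bound $\sqrt m$. For the second bound we may therefore assume that $Kp\le m$.

*Approximating the paths.* Fix $\epsilon\in[1/(2\sqrt m),1]$. Let $J_l$ be the least nonnegative integer with

$$5\sqrt{r_{l+1}(J_l+1)}\,2^{-J_l}\le\epsilon/p.$$

Then $J_l\ge1$, and minimality gives $4^{J_l}\le100\,r_{l+1}J_l\,p^2/\epsilon^2$. In particular, $J_l\le C\log(2m)$.

We construct matrices $\tilde H_l$ whose rows are nonnegative multiples of elements of a small set $T_l$. Let $\lambda_l$ be the Euclidean norm of the multipliers. For a given network, these objects will depend only on $u_1,\dots,u_l$, and will satisfy

$$\|H_l-\tilde H_l\|_u\le(l-b)\epsilon/p,\qquad\|\lambda_l\|_u\le8\sqrt{r_l}.\tag{7}$$

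Start with $\tilde H_b=H_b$ and $T_b=T$. Given layer $l$, apply Lemma 3 for each value of $(u_1,\dots,u_{l+1})$, with

$$T=T_l,\quad H=\tilde H_l,\quad W=W_{l+1}^{u_{l+1}},\quad J=J_l,\quad\delta=\frac1{10\sqrt{r_l}}.$$

Call the resulting matrices $A_{l+1}$ and $D_{l+1}$. By (7), $\|\tilde H_l\|_u\le2$ and $\|\lambda_l\delta\|_u\le4/5$. The error $H_l-\tilde H_l$ does not depend on $u_{l+1}$, so (6) applies to it. Together with (4), (5) and the triangle inequality, this yields

$$\|A_{l+1}\|_u\le8\sqrt{r_{l+1}},\qquad\|Z_{l+1}-A_{l+1}D_{l+1}\|_u\le(l+1-b)\epsilon/p.\tag{8}$$

If $l+1<L$, set $\tilde H_{l+1}=\sigma(A_{l+1}D_{l+1})$ and $T_{l+1}=\sigma(\mathcal E(D_{l+1}))$. The multipliers are the row norms of $A_{l+1}$, so (7) holds at layer $l+1$.

*Counting.* The dictionary $D_{l+1}$ lies in a family determined by $D_l$, or by $T$ when $l=b$. This family has logarithmic size at most

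$$C(J_l+1)4^{J_l}r_l\le CKp^2\log^2(2m)/\epsilon^2.$$

Take an $\epsilon$-net of $\mathcal E(D_L)$ for every possible $D_L$, and let $V_\epsilon$ be the union of these nets. It depends on neither the network nor the path, and

$$\log|V_\epsilon|\le CKp^3\log^2(2m)/\epsilon^2.\tag{9}$$

The row vector $A_LD_L$ belongs to $\|A_L\|_F\,\mathcal E(D_L)$. By (8), we can therefore choose scalar multiples $z(u)$ of elements of $V_\epsilon$ such that $\|Z_L-z\|_u\le9\epsilon$.

*Chaining.* Let $z_i$ be this approximation for $\epsilon=2^{-i}$, where $0\le i\le i_0=\lceil\log_2\sqrt m\rceil$. Put $z_{-1}=0$. Then $\|z_i-z_{i-1}\|_u\le27\cdot2^{-i}$.

Each difference $z_i(u)-z_{i-1}(u)$ lies in one of $N_i$ fixed subspaces of dimension at most two. By (9), $\log N_i\le CKp^34^i\log^2(2m)$. Let $G_i$ be the largest norm of a projection of $\rho$ onto one of these subspaces. The subgaussian maximal inequality, applied to orthonormal bases of the subspaces, gives $EG_i\le2\sqrt{\log(4N_i)}$.

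Simultaneously for all networks in $F$,

$$\langle\rho,E_uZ_L\rangle\le9\cdot2^{-i_0}\sqrt m+\sum_{i=0}^{i_0}G_i\,E_u\|z_i-z_{i-1}\|\le9+27\sum_{i=0}^{i_0}2^{-i}G_i.$$

Taking the expectation over $\rho$ proves the lemma. ∎

We state the upper bound both explicitly and in the recursive form of (2).

*Theorem 1:* The following hold for all widths and multiplicities.

(a) For inputs in the unit ball,

$$\mathcal R(\mathcal M)\le S\min\Big\{1,\ CL^{3/2}\log^2(2m)\sqrt{K/m}\Big\}.$$

(b) If $1\le p<L$ and $k_1=\dots=k_{L-p}=1$, then for every input distribution,

$$\mathcal R(\mathcal M)\le Cp^{3/2}\log^{5/2}(2m)\sqrt K\,\Big(\prod_{l=L-p+1}^L\frac{\sqrt{d_{l-1}}\,c_l}{\sqrt{k_l}}\Big)\mathcal R(\mathcal N^1_{L-p}).$$

*Proof:* It suffices to prove both bounds for a fixed sample.

(a) Divide layer $l$ by $c_l\sqrt{d_l/k_l}$, and divide the inputs by $\sqrt m$. This divides the output by $S\sqrt m$. All costs are now at most 1, and the input matrix $X$ is a dictionary. By Lemma 1, the assumptions of Lemma 4 hold with $b=1$ and $T=\sigma(\mathcal E(X))$, the multipliers being the row norms of $W_1^{u_1}$.

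(b) Let $b=L-p$. Let $F_0\subset\mathbb R^m$ be the restriction of $\mathcal N_b^1$ to the sample, and let $G$ be its Gaussian width. Since $F_0$ is symmetric, each $f\in F_0$ satisfies

$$\|f\|=\sqrt{\pi/2}\,E|\langle g,f\rangle|\le2G.$$

We may assume that $G>0$. Every row of $H_b$ belongs to $\sigma(F_0)$. Divide layer $b$ by $2G\sqrt{d_b}$, and rescale the later layers as in (a). Lemma 4 then applies with $T=\sigma(F_0/(2G))$ and $a_n=d_b^{-1/2}$. The output has been divided by

$$2G\prod_{l>b}\sqrt{d_{l-1}}\,c_l/\sqrt{k_l}.$$

It remains to bound $G$. The function $s\mapsto E_\rho\sup_{f\in F_0}\sum_i\rho_is_if_i$ is convex, and equals $m\hat{\mathcal R}(F_0)$ at every vertex of $[-1,1]^m$. Writing $g_i=\rho_i|g_i|$, we obtain

$$G\le E\|g\|_\infty\,m\hat{\mathcal R}(F_0)\le\sqrt{2\log(2m)}\,m\hat{\mathcal R}(F_0).$$

∎

## V. The effect of adjacent multiverse layers

We next show that the factor $\sqrt K$ is necessary up to a subpolynomial loss. Two adjacent layers will store $k_l$ messages, each of nearly $k_{l+1}$ bits. We need an encoding with small Fourier coefficients, in which each bit can be read in many ways.

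Let $v\ge7$, $q=2^v$ and $Q=q^v$. Identify the additive group of $\mathbb F_q^v$ with $\{0,1\}^{v^2}$, and let $\langle\xi,z\rangle$ denote the integer inner product of bit vectors. The Walsh transform

$$\hat\psi(\xi)=Q^{-1/2}\sum_z\psi(z)(-1)^{\langle\xi,z\rangle}$$

is orthogonal and is its own inverse.

*Lemma 5:* There is a set $I\subset\mathbb F_q^v$ with $|I|\ge Q/(2v)^v$ such that, for every $y\in\{\pm1\}^I$, there are $\psi^0,\psi^1:\mathbb F_q^v\to\{\pm1\}$ satisfying $\|\hat\psi^0\|_\infty,\|\hat\psi^1\|_\infty\le q$ and

$$\prod_{\eta\in\{0,1\}}\ \prod_{\tau\in\mathbb F_q\setminus\{0\}}\psi^\eta(\beta+\tau z)=y_\beta\qquad(\beta\in I,\ z\in\mathbb F_q^v).\tag{10}$$

*Proof:* Let $j$ be the largest even integer not exceeding $q/v$. Since $v\ge7$, we have $j\ge2v+2$ and $j\ge q/(2v)$. Take $I=I_0^v$ for a set $I_0\subset\mathbb F_q$ of size $j$. Let $\mathcal P$ be the space of polynomials of degree less than $j$ in each variable, and let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character.

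By interpolation, some $P\in\mathcal P$ has $\chi(P(\beta))=y_\beta$ on $I$. Choose $P^0$ uniformly from $\mathcal P$, and put $P^1=P^0+P$ and $\psi^\eta=\chi\circ P^\eta$. Then $\psi^0\psi^1=\chi\circ P$.

The polynomial $\tau\mapsto P(\beta+\tau z)$ has degree at most $v(j-1)\le q-2$, so its values sum to zero over $\mathbb F_q$. In characteristic two, this says that $\sum_{\tau\ne0}P(\beta+\tau z)=P(\beta)$. Applying $\chi$ gives (10).

Each $P^\eta$ is uniform on $\mathcal P$. Given $j$ distinct points, a product of $j-1$ affine functions can be chosen to vanish at all but any prescribed one. Evaluation at these points is therefore onto $\mathbb F_q^j$, and the values of $\psi^\eta$ are $j$-wise independent uniform signs. Thus $\hat\psi^\eta(\xi)$ has the same $j$th moment as a normalized sum of independent signs, which is at most $j^{j/2}$. Markov's inequality gives

$$\Pr(|\hat\psi^\eta(\xi)|>q)\le q^{-j/2}\le q^{-v-1}.$$

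A union bound over the $2Q$ coefficients leaves failure probability at most $2/q<1$. ∎

*Theorem 2:* There is an absolute constant $C$ for which the following holds. Let $l$ be a layer with $r_lr_{l+1}=K$, and put

$$\kappa=\log(16K),\qquad\Lambda=\kappa^{C(l+\sqrt\kappa)}.$$

If $d_0,\dots,d_{L-1}\ge L\Lambda k_{\max}$, then some distribution on the unit ball satisfies, for every $m$,

$$\mathcal R(\mathcal M)\ge\Lambda^{-1}S\min\{1,\sqrt{K/m}\}.$$

The bound holds even for the subclass of networks whose paths all agree on the support of this distribution.

For bounded $l$, we have $\Lambda=K^{o(1)}$ as $K\to\infty$.

*Proof:* We construct relaxed networks that realize all $\{0,1\}$ labelings of a fixed set of points, on every path. Two facts are used repeatedly. First, if a layer is designed to read a linear image of the preceding activations, absorbing that linear map multiplies its cost by at most the operator norm of the map. Second, every $\phi:\{0,\dots,n\}\to[-1,1]$ can be written as

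$$\phi(s)=\sum_{i=-1}^{n-1}\theta_i\,\sigma(s-i),\qquad|\theta_i|\le4.\tag{11}$$

Indeed, take $\theta_i=\phi(i+1)-2\phi(i)+\phi(i-1)$, with $\phi(-1)=\phi(-2)=0$.

Let $2^\nu$ be the least power of two that is at least $\max\{2,k_l\}$. Let $(s_{ta})$ consist of $k_l$ rows of the Hadamard matrix of order $2^\nu$, with columns indexed by $a\in\{0,1\}^\nu$. Its operator norm is $2^{\nu/2}\le\sqrt{2k_l}$. Use Lemma 5 with

$$v=\max\big\{7,\big\lceil\sqrt{\log_2(2r_{l+1})}\big\rceil\big\}.$$

Then $r_{l+1}<Q\le q^7r_{l+1}$, and both $\nu$ and $v^2$ are $O(\kappa)$. The points are the bit vectors $(a,\beta,1)$ with $\beta\in I$. Fix labels $y_{a\beta}\in\{0,1\}$.

*The layers below $l$.* We supply layer $l$ with the features $(e_a,\beta,1)$, where $e_a\in\mathbb R^{2^\nu}$ is a standard basis vector. If $l=1$, these features are used as the inputs.

Otherwise, all layers below $l$ have identical copies. The first $l-2$ layers are identities, each of cost $O(\sqrt\kappa)$. Layer $l-1$ outputs $2^{\nu/2}(\beta,1)$ and the values

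$$\sigma(\langle\xi,a\rangle-i),\qquad\xi\in\{0,1\}^\nu,\quad-1\le i<\nu.$$

Its cost is at most $2^{\nu/2}\kappa^{O(1)}$. By (11), a linear map of norm at most $4\sqrt{\nu+1}$ recovers the vector $((-1)^{\langle\xi,a\rangle})_\xi$. An orthogonal map sends this vector to $2^{\nu/2}e_a$. The features are thus obtained from the activations by a map of norm at most $2^{-\nu/2}\kappa^{O(1)}$. This map and the lower layers together contribute $\kappa^{O(l)}$ to the product of costs.

*The case $r_{l+1}=1$.* Keep a single value of $\beta$, which leaves $2^\nu\ge K$ points. Layer $l$ has two neurons, whose $t$th copies compute $\sigma(\pm s_{ta}y_{a\beta})$. Their preactivations are linear in $e_a$, and the layer has cost at most 2. Layer $l+1$ adds the two values, using identical copies, and obtains $y_{a\beta}$.

*The case $r_{l+1}>1$: layer $l$.* Here $l+2\le L$ and $r_{l+1}=k_{l+1}$. There are $2^\nu|I|\ge K/(2v)^v$ points. For each $a$, let $\psi_a^0,\psi_a^1$ encode the signs $(2y_{a\beta}-1)_\beta$ as in Lemma 5.

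For each $\eta\in\{0,1\}$, $\xi\in\{0,1\}^{v^2}$ and $0\le i\le v^2$, layer $l$ has two neurons. Their $t$th copies compute

$$\sigma\Big(\pm\zeta+2q\big(\langle\xi,\beta\rangle-i+\tfrac12\big)\Big),\qquad\zeta=s_{ta}\hat\psi_a^\eta(\xi).\tag{12}$$

One further neuron outputs the constant $\sqrt Q$.

For a neuron in (12), the weights of its copies on $e_a$ form the matrix $(s_{ta})$ times a diagonal matrix with entries bounded by $q$. Its other weights are the same for all copies, and have norm at most $4qv^2$. Its operator norm is therefore at most $q^{O(1)}\sqrt{k_l}$. There are $4Q(v^2+1)$ such neurons, so the cost of the layer, including the constant neuron, is at most

$$q^{O(1)}\sqrt Q.\tag{13}$$

Since $|\zeta|\le q$, half the difference of the two neurons in (12) equals $\zeta\,\mathbf 1\{\langle\xi,\beta\rangle\ge i\}$. For integers $s\ge0$,

$$(-1)^s=1+2\sum_{i\ge1}(-1)^i\,\mathbf 1\{s\ge i\}.$$

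Hence a linear map of norm at most $\sqrt{2(v^2+1)}$ recovers all the products $\zeta\,(-1)^{\langle\xi,\beta\rangle}$. Following it by the Walsh transform gives the vector

$$h(\eta,z)=s_{u_la}\,\psi_a^\eta(\beta+z).$$

These linear maps do not depend on the path.

*The case $r_{l+1}>1$: layers $l+1$ and $l+2$.* Choose distinct nonzero directions $z_1,\dots,z_{k_{l+1}}\in\mathbb F_q^v$, and define

$$n_t=q-1-\frac12\sum_\eta\sum_{\tau\ne0}h(\eta,\tau z_t).$$

This counts the negative signs among the $2(q-1)$ summands. The common sign $s_{u_la}$ cancels in their product. By (10), $n_t$ is therefore even exactly when $y_{a\beta}=1$.

Copy $t$ of layer $l+1$ computes $\sigma(n_t-i)$ for $-1\le i<2q-2$. For each $\tau\ne0$, the points $\tau z_t$ are distinct. By Cauchy–Schwarz, every real vector $h$ thus satisfies

$$\sum_t\Big(\sum_\eta\sum_{\tau\ne0}h(\eta,\tau z_t)\Big)^2\le2q^2\|h\|^2.$$

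The constant $q-1-i$ is read from the constant neuron with a weight of magnitude at most $q/\sqrt Q$. Across all copies, this adds at most $q\sqrt{k_{l+1}/Q}\le q$ to the operator norm. The layer has fewer than $2q$ neurons, so its cost, including the map that produces $h$, is at most

$$q^{O(1)}/\sqrt{k_{l+1}}.\tag{14}$$

The product of (13) and (14) is $q^{O(1)}$. By (11), layer $l+2$ can compute the indicator that $n_t$ is even, using identical copies, at cost $O(\sqrt q)$. Its output is $y_{a\beta}$ on every path.

*Conclusion.* In both cases, any remaining layers pass on the nonnegative value $y_{a\beta}$ at cost 1. Recall that $q=2^{O(\sqrt\kappa)}$. For some $\Lambda_0=\kappa^{O(l+\sqrt\kappa)}$, we have obtained $N\ge K/\Lambda_0$ points of norm at most $\Lambda_0$. All their labelings are realized with widths at most $\Lambda_0k_{\max}$ and product of costs at most $\Lambda_0$.

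Divide the points by $\Lambda_0$ and apply Lemma 2, whose width condition holds when $C$ is large enough. The class $\mathcal M$ realizes all labelings with values in $\{0,\gamma\}$, where $\gamma=S/(2\Lambda_0^2)$, and all paths agree.

Take the uniform distribution on these points. Let $Y$ be the sum of the signs $\rho_i$ of the samples that fall on one given point, and put $\mu=m/N$. Then $EY^2=\mu$ and $EY^4\le\mu+3\mu^2$. Hölder's inequality gives $E|Y|\ge\mu/\sqrt{1+3\mu}$. Assigning $\gamma$ exactly to the points with a positive sum, we get

$$\mathcal R(\mathcal M)\ge\frac{\gamma N}{2m}E|Y|\ge\frac\gamma4\min\{1,\sqrt{N/m}\}.$$

This proves the theorem. ∎

We return to the setting of (2), in which the top $p$ layers have multiplicity $k$. Here $K=1$ for $p=1$, $K=k$ for $p=2$, and $K=k^2$ for $p\ge3$.

*Corollary 1:* Fix $L\ge2$ and $1\le p\le L$. Let $k\to\infty$, with $m\ge k^2$, $\log m=k^{o(1)}$, and widths as in Theorem 2. The supremum of $\mathcal R(\mathcal M)$ over distributions on the unit ball is

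$$\frac\Pi{\sqrt m}\,k^{-\max(1,\,p-2)/2+o(1)}.$$

*Proof:* Substitute $S=\Pi k^{-p/2}$ and the value of $K$ into Theorems 1(a) and 2. ∎

Thus (3) has the best possible exponent for $p\le3$. For $p\ge4$, Theorem 1 improves on it by a factor of $k^{(p-3)/2-o(1)}$. We can also locate the number of split layers at which (2) becomes valid.

*Corollary 2:* Fix $\epsilon\in(0,1)$, let $k$ be sufficiently large, and let $m=k^2$.

(a) If $p\ge(1+\epsilon)\log_2k$, then (2) holds for all widths and distributions, with $2^{p-1}$ replaced by the smaller quantity $Ckp^{3/2}\log^{5/2}k$.

(b) If $2\le p\le(1-\epsilon)\log_2k$, then (2) fails for some widths and distribution with $L=p+1$.

*Proof:* Part (a) is Theorem 1(b), together with $k\le2^{p/(1+\epsilon)}$.

For (b), the class $\mathcal N^1_{L-p}$ is linear, so its complexity on the unit ball is at most $c_1/\sqrt m$. The right side of (2) is then at most $2^{p-1}S/\sqrt m$. Theorem 2, with $l=2$, makes the left side at least $k^{-o(1)}\sqrt K\,S/\sqrt m$. This is larger in the stated range of $p$. ∎

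The same comparison, with $L=3$ and only layer 2 split, shows that Theorem 2 of [6] also fails for large $k$.

## VI. Discussion and future work

The placement of multiverse layers, raised as a topic for future study in [6], has a definite effect on worst-case complexity. At fixed depth and in the regime of Corollary 1, splitting $p\ge1$ hidden layers with no two adjacent reduces it by $k^{(p-1)/2+o(1)}$. If two of them are adjacent, the reduction is only $k^{(p-2)/2+o(1)}$. Agreement of all paths, which [6] reports for trained networks, does not lower the worst case, since the networks of Theorem 2 have this property.

Our results determine the exponents of the multiplicities, and leave the lower-order factors open. The logarithms in Theorem 1 are unnecessary when only the output layer is split, as (3) shows, and we do not know whether they can always be removed. It also remains to reduce the loss $\Lambda$ and to find the exact dependence on a growing depth.
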